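# Polynomial-Time Limits of VNF Scaling with a Fixed Number of VNF Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A datacenter that runs service chains of virtualized network functions (VNFs) pays both to operate VNF instances and to deploy them on servers. For any fixed number of VNF types, Wang et al. gave a polynomial-time $(1+\Delta)$-competitive algorithm, where $\Delta$ is the largest ratio of deployment cost to operational cost. We ask how far polynomial-time algorithms can improve this guarantee when future traffic is known. Let $N$ be the input length, with the number of servers counted in unary. Unless P = NP, ratio $O(\Delta^{1-\delta})$ is impossible for every fixed $\delta\in(0,1)$. Under the Gap Exponential Time Hypothesis, ratio $O(1+\Delta/g(N))$ is impossible for every $g(N)=\omega(\log N)$. Both bounds hold with two chains, one resource and 62 VNF types of identical cost. Conversely, for every fixed number of types, we attain ratio $O(1+\Delta(\log\log N)^2/\log N)$ in polynomial time, using $O(\log N)$ slots of exact lookahead. Under the same hypothesis, the factor that can be gained on $\Delta$ with known traffic is therefore $\log N$, up to $(\log\log N)^2$.

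## I. Introduction

Virtualization lets an operator resize its firewalls, intrusion detectors and load balancers as traffic changes. Every running instance has an operational cost, and every instance newly started on a server has a deployment cost. When servers are tightly packed, a change in traffic may force many existing instances to be redeployed.

Wang et al. [1] modeled this problem and obtained two very different guarantees. For one service chain, a placement planned for the peak rate avoids all migration, and the competitive ratio is $e/(e-1)$. For several chains, they repack in every slot and obtain $1+\Delta$. Their algorithms are efficient because the number of VNF types is treated as a constant, which makes each packing problem solvable in polynomial time [2].

The ratio $1+\Delta$ would hold even if every instance were redeployed in every slot. One might attribute it to ignorance of the future, and expect traffic forecasts to remove it. This leads to our question:

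*With a fixed number of VNF types and perfect knowledge of the traffic, how much better than $1+\Delta$ can a polynomial-time algorithm do?*

We answer it as follows.

*First*, ratio $O(\Delta^{1-\delta})$ is NP-hard to attain for every fixed $\delta\in(0,1)$. This holds with two chains, one resource, 62 types, identical costs and all numbers in unary. Thus the exponent of $\Delta$ in [1] is optimal for polynomial-time algorithms, online or offline, unless P = NP.

*Next*, for the same class of systems with numbers in binary, the Gap Exponential Time Hypothesis (Gap-ETH) rules out dividing $\Delta$ by $\omega(\log N)$ in polynomial time. It also rules out dividing $\Delta$ by a parameter $g$ in time $2^{o(g)}N^{O(1)}$.

*Furthermore*, these bounds are nearly attained. For any fixed number of types and fixed $\eta>0$, we reach ratio $(1+\eta)(1+\Delta/g)$ in time $2^{O(g\log^2(2g))}N^{O(1)}$. The algorithm needs the rates of the next $g-1$ slots, and uses no extra servers or capacity.

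## II. Related Work

### A. Provisioning with Switching Costs

Jia et al. [3] study online scaling across datacenters, choosing instance counts per datacenter rather than packings of individual servers. Lin et al. [4] average fixed-horizon solutions over all window offsets, obtaining ratios of the form $1+O(\Delta/g)$ for convex problems. We reuse their offset argument. The difficulty in our setting is to solve one window.

Multistage problems can be much harder than their static versions, as Gupta et al. [5] show for perfect matching. Multistage knapsack with a profit objective does admit an approximation scheme [6]. In both works the number of distinct objects grows with the input. Chiplunkar and Vishwanathan [7] prove offline hardness for servers that must visit one point of each requested set. Our reduction uses the same hitting-set idea, but must express it with constantly many types.

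### B. Packing with Few Item Types

Goemans and Rothvoss [2] solve bin packing with a fixed number of types, and Koana and Kumabe [8] prove it fixed-parameter tractable. The best exact algorithms are doubly exponential in the dimension, which is necessary under the Exponential Time Hypothesis (ETH); see the account in [9]. A server's history over $g$ slots has dimension $\Theta(g)$. Combining these algorithms with [4] thus gives polynomial time only for $g=O(\log\log N)$. We extend this to $g=\log N/(\log\log N)^2$. We know of no earlier inapproximability result for the model of [1] with a fixed number of types.

Several of our tools come from elsewhere:

- Describing each class of patterns by a count and a total is due to [8].
- We use the support bound of Eisenbrand and Shmonin [10]. Correcting exchanges on a maximum-determinant basis appears in [9], for static packing with one extra bin.
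- Storing data in the residues of continued-fraction vectors follows Nguyen and Pak [11].
- Merging equations into one knapsack equation is classical [12].

## III. Problem Model

### A. System Model

We use the model of [1]. There are $U$ identical servers, $I$ VNF types and $T$ time slots. A server has capacity $C_r$ of resource $r$. An instance of VNF $i$ uses $c_{ir}\ge0$ of it, with $c_{ir}>0$ for some $r$, and processes traffic at rate $b_i$.

Chain $s$ receives traffic at rate $\alpha^s(t)$. Each VNF multiplies the rate by a gain/drop factor. Let $\bar\lambda_i^s$ be the product of the factors preceding VNF $i$ in chain $s$, or zero if the chain omits $i$. The demand for VNF $i$ is

$$n_i(t)=\Big\lceil \sum_s\bar\lambda_i^s\alpha^s(t)/b_i\Big\rceil .$$

### B. Problem Formulation

A *pattern* is a vector $x\in\mathbb Z_{\ge0}^I$ with $\sum_i c_{ir}x_i\le C_r$ for all $r$. A feasible *placement* in slot $t$ gives each server $u$ a pattern $x_u(t)$ with $\sum_u x_u(t)\ge n(t)$. Routing imposes no further constraint [1, Theorem 2]. We assume that every slot has a feasible placement.

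A *schedule* is a sequence of feasible placements, starting from $x_u(0)=0$. Its cost is

$$\sum_{t,u,i}\Big(\phi_i\,x_{ui}(t)+\varphi_i\,[x_{ui}(t)-x_{ui}(t-1)]^+\Big).$$

An algorithm has a given *ratio* if its cost, or expected cost, is at most that multiple of the optimum OPT. All data are rational. The input length $N$ is $U+T$ plus the number of bits in the data. For fixed $I$, the multi-chain algorithm of [1] runs in time $N^{O(1)}$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\phi_i,\ \varphi_i$ | positive operational and deployment costs of VNF $i$ |
| $\Delta$ | $\max_i\varphi_i/\phi_i$ |
| $\lVert x\rVert$ | $\sum_i\varphi_i\lvert x_i\rvert$ |
| $\hat x$ | the vector $(x,1)$ |

An instance is *restricted* if it has two chains, one resource and 62 types, with $\phi_i=1$ and $\varphi_i=\Delta\ge1$ for every $i$.

## IV. Lower Bound for Two Service Chains

### A. Insights from Vertex Cover

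Take a graph with vertices $0,\dots,V-1$ and $E\ge1$ edges. Let $\tau$ be its minimum vertex cover size, and let $1\le K<V$ be an integer.

One VNF type, the *bulk* type, will account for almost all instances. A server's *load* is its number of bulk instances, measured in a large unit. Vertex $v$ is *selected* when at least $m_v$ servers have load exactly $p_v$. Each slot will force an endpoint of one edge to be selected, and the total load will suffice for about $K$ vertices. A small cover lets the bulk instances stay in place. Otherwise they must keep moving.

For movement to be expensive, the loads $p_v$ should be far apart in relative terms. We therefore spread them over many scales, and compensate for small loads by using more servers. For an integer parameter $h\ge1$, set

$$p_v=\big(h+(v\bmod h)\big)2^{\lfloor v/h\rfloor},\qquad M=p_{V-1}+1,\qquad W=2VM,$$

$$m_v=\lceil W/p_v\rceil,\qquad X=K\Big(W+\frac{W}{2V}\Big),\qquad U=X+2.$$

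The total load will be $X$. Since $p_{v+1}-p_v=2^{\lfloor v/h\rfloor}$, we have

$$p_{v+1}-p_v\ge\frac{p_{v+1}}{2h},\qquad W\le m_vp_v\le W+\frac W{2V},\qquad X\le\Big(K+\frac12\Big)W\le VW. \tag{1}$$

### B. Testing an Edge in One Slot

A demand specifies only totals, but we must force many servers to hold the same value. Define

$$w_0=(1,0),\qquad w_1=(1,1),\qquad w_{j+1}=(M+2)w_j-w_{j-1}\quad(1\le j<M),$$

$$\Lambda=\{y\in\mathbb Z^2:\ y_1\ge1,\ y_2\ge0,\ \det(y,w_M)\ge0\}.$$

**Lemma 1.** *Let $1\le p<M$. Then $w_p\in\Lambda$ and $w_p\equiv(1,p)\pmod M$. If $m$ points of $\Lambda$ sum to $mw_p$, all of them equal $w_p$.*

Let $Y$ be the largest entry of $w_0,\dots,w_M$, and put $B=UY+1$ and $H=B^6$. Encode a vertex $v$ and an edge $\{a,b\}$, with $a<b$, by

$$\kappa_v=m_v\big(1+B(w_{p_v})_1+B^2(w_{p_v})_2\big)<B^3,\qquad \rho_{ab}=\kappa_a+B^3\kappa_b .$$

A *record* is an integer vector $(\ell,r,e,y_1,y_2,q,\beta,f,\sigma)$ that fits one row of Table II. Its load $\ell$ lies in $[0,H]$, and its other fields lie in $[-H,H]$.

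**Table II. Server roles**

| Role | Flags | Conditions |
|---|---|---|
| passive worker | $\sigma=0,\ f=0,\ \beta=0$ | $r=e=0$ |
| active worker | $\sigma=0,\ f=0,\ \beta=1$ | $r=0$; $y\in\Lambda$; $y_1,y_2\le Y$; $\ell=y_2-Mq$; $\ell\le M-1$; $e=1+By_1+B^2y_2$ |
| controller | $\sigma=0,\ f=1,\ \beta=0$ | $r=y_1+B^3y_2$; $0\le y_1\le B^3-1$; $e=-y_1$ |
| controller | $\sigma=0,\ f=1,\ \beta=1$ | $r=y_1+B^3y_2$; $0\le y_1\le B^3-1$; $e=-y_2$ |
| store | $\sigma=1$ | $f=r=e=0$ |

A *$\rho$-family* consists of $U$ records, one per server, such that

$$\sum\ell=X,\qquad\sum r=\rho,\qquad\sum f=\sum\sigma=1,$$

and each of the other five fields sums to zero. The controller reads the edge and chooses an endpoint. The active workers realize that choice, and the store balances the auxiliary fields.

**Lemma 2.** *Nonnegative integer loads $\ell_1,\dots,\ell_U$ with sum $X$ extend to a $\rho_{ab}$-family if and only if they select $a$ or $b$.*

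Appendix A proves both lemmas.

### C. From Records to Service Chains

**Lemma 3.** *There is an integer $H'$ such that, for every integer $Z\ge1$, one can construct a system with $U$ servers, one resource, 62 types and two chains, a pair of rates for each edge, and an injective affine map from records to patterns, with these properties.*

1. *The feasible placements at the rates of edge $\{a,b\}$ are exactly the images of the $\rho_{ab}$-families, and at least one exists.*
2. *A record of load $\ell$ maps to $Z\ell$ bulk instances and a total of $H'$ other instances.*

*All numbers have $O(\log(ZH))$ bits, and the construction takes time polynomial in $E$ and $\log(ZH)$.*

The construction appears in Appendix B.

### D. Inapproximability

Cycling through the edges gives the following gap, proved in Appendix C.

**Theorem 4.** *Given the graph, $K$, and integers $h,\Delta\ge1$, one can construct in time $(Vh\Delta2^{V/h})^{O(1)}$ a restricted instance with $\log_2N\ge V/h-1$ and a number $\Theta>0$ such that*

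$$\tau\le K\ \Longrightarrow\ \mathrm{OPT}\le\Theta,\qquad\qquad \tau>K\ \Longrightarrow\ \mathrm{OPT}\ge\frac{\Delta(\tau-K)}{48hVE}\,\Theta .$$

*For $h=2V^2$, all numerators and denominators in the instance can be bounded by $(V\Delta)^{O(1)}$.*

ETH [13] states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. Gap-ETH [14], [15] states this for formulas with $O(n)$ clauses, even under the promise that the formula is satisfiable or every assignment violates a fixed positive fraction of its clauses.

**Theorem 5.** *The following hold for offline algorithms on restricted instances.*

*(a) Unless P = NP, no polynomial-time algorithm has ratio $O(\Delta^{1-\delta})$ for any fixed $\delta\in(0,1)$, even with all numbers in unary.*

*(b) Under Gap-ETH, no polynomial-time algorithm has ratio $O(1+\Delta/g(N))$ with $g(N)=\omega(\log N)$. Nor can an algorithm that receives $g$ as a parameter attain ratio $O(1+\Delta/g)$ in time $2^{o(g)}N^{O(1)}$.*

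*(c) Under ETH, there is a constant $b$ such that no polynomial-time algorithm has ratio $O\big(1+\Delta/(\log N\,(\log\log N)^b)\big)$.*

*The same holds for randomized algorithms if the respective hypothesis is assumed against bounded-error algorithms.*

Appendix D contains the proof.

## V. Algorithm for Multiple Service Chains

In this section $I$ and $\eta\in(0,1]$ are fixed, and hidden constants may depend on them. The numbers of chains and resources are arbitrary.

### A. Structure of a Near-Optimal Schedule

Let $Q=I+1$. The *class* of a pattern is its residue vector modulo $Q$. Let $\mathcal K_c$ be the real cone generated by the vectors $\hat x$, over all patterns $x$ of class $c$. We need a standard decomposition property of dilated lattice polytopes (compare [8]).

**Lemma 6.** *If $(y,m)\in\mathcal K_c$ is integral, then $y$ is a sum of $m$ patterns.*

A *grouped schedule* divides the servers into groups and one *pool*. Servers in the same group have the same pattern in every slot. Pool servers are unrestricted, and $y(t)$ denotes the sum of their patterns. The *charged cost* is the usual cost, with the pool's deployment cost replaced by its upper bound $\sum_t\|y(t)\|$.

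Put $d=TQ^{I+1}$. Let $\mathcal M$ consist of the integers in $[0,U]$ that are at most $Td/\eta$ or have the form $\lfloor(1+\eta/T)^j\rfloor$ for an integer $j\ge0$.

**Theorem 7.** *There is a grouped schedule with $k=O(T\log(2T))$ groups, all of sizes in $\mathcal M$, whose charged cost is at most $(1+6\eta)\mathrm{OPT}$. In every slot, its instance totals equal those of a given optimal schedule.*

Appendix E proves Lemma 6 and Theorem 7.

### B. Planning One Window

Take $k\ge T$ as in Theorem 7, adding empty groups if needed. Let $A=\sum_i\varphi_i\max_t n_i(t)$, which we may assume positive. Set

$$\zeta=\frac{\eta A}{TkI},\qquad L=\lceil T^2kI/\eta\rceil .$$

A *sketch* is a matrix $\pi\in\{0,\dots,L\}^{k\times I}$. Groups with sizes $m_j$ and patterns $x_j$ *match* $\pi$ if

$$\pi_{ji}\zeta\le\varphi_i m_jx_{ji}\le(\pi_{ji}+1)\zeta\quad\text{for all }j,i .$$

For fixed group sizes, define an integer program $\mathrm{IP}(t,\pi)$. It chooses patterns $x_1,\dots,x_k$ that match $\pi$, and an integral $(y_c,\mu_c)\in\mathcal K_c$ for each class. With $y=\sum_c y_c$, it requires

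$$\sum_jm_j+\sum_c\mu_c=U,\qquad \sum_jm_jx_j+y\ge n(t),$$

and minimizes $\phi\cdot(\sum_jm_jx_j+y)+\|y\|$.

> **Algorithm 1: Window Planning**
>
> For each $(m_1,\dots,m_k)\in\mathcal M^k$ with sum at most $U$:
>
> 1. Create a node $(t,\pi)$ for each feasible $\mathrm{IP}(t,\pi)$, weighted by its optimum. Add a source $(0,\mathbf 0)$ of weight zero.
> 2. Join $(t-1,\pi)$ to $(t,\pi')$ by an arc of weight $\zeta\sum_{j,i}[\pi'_{ji}-\pi_{ji}]^+$.
> 3. Find a lightest path from the source to slot $T$.
>
> Return the schedule of the lightest path found, unpacking the pool by Lemma 6.

**Theorem 8.** *Algorithm 1 returns a schedule of cost at most $(1+8\eta)\mathrm{OPT}$ in time $2^{O(T\log^2(2T))}N^{O(1)}$.*

### C. The Complete Algorithm

> **Algorithm 2: Scaling with Lookahead**
>
> 1. Choose $o\in\{0,\dots,g-1\}$ uniformly at random.
> 2. Start a window at slot 1 and at each slot congruent to $o$ modulo $g$.
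> 3. Serve each window by Algorithm 1 with accuracy $\eta/8$, planning as though the servers were empty.

**Theorem 9.** *For every integer $g\ge1$, Algorithm 2 uses $g-1$ slots of exact lookahead and runs in time $2^{O(g\log^2(2g))}N^{O(1)}$. On every fixed traffic sequence, its expected cost is at most $(1+\eta)(1+\Delta/g)\mathrm{OPT}$. Offline, this ratio is attained deterministically. In particular, ratio $O(1+\Delta(\log\log N)^2/\log N)$ is attainable in polynomial time.*

Theorems 8 and 9 are proved in Appendix F.

## VI. Concluding Remarks

Fixing the number of VNF types makes each slot easy, but with two chains, coordinating the slots remains hard. For every fixed $I\ge62$, under Gap-ETH, the best factor that a polynomial-time offline algorithm can gain on $\Delta$ is $\log N$, up to $(\log\log N)^2$.

These are worst-case results. The hard instances fill every server exactly and use large instance counts, and we make no claim that Algorithm 1 is practical. The lower bounds also apply without lookahead, whereas the upper bound requires it. We have not closed the $(\log\log N)^2$ gap, or determined whether hardness persists with the four types simulated in [1].

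## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** By induction, $w_j\equiv(1,j)\pmod M$, $\det(w_j,w_{j+1})=1$, and both entries of $w_j$ are nondecreasing in $j$. The slopes of the $w_j$ therefore increase, and each $w_j$ lies in $\Lambda$.

Every $y\in\Lambda$ lies in the cone of two consecutive vectors $w_j,w_{j+1}$. Their determinant is one, so $y$ is a nonzero, nonnegative integer combination of them.

Consider the linear function

$$F(y)=\det(w_{p-1},y)+\det(y,w_{p+1}).$$

We have $F(w_p)=2$ and $F(w_{p\pm1})=M+2$. The identity $F(w_{j+1})+F(w_{j-1})=(M+2)F(w_j)$ shows that $F(w_j)$ keeps increasing as $j$ moves away from $p$. Hence $F\ge2$ on $\Lambda$, with equality only at $w_p$. If $m$ points sum to $mw_p$, their $F$-values sum to $2m$, so each point is $w_p$. ∎

**Lemma 2.** Every record has $f,\sigma\in\{0,1\}$. A $\rho_{ab}$-family thus has exactly one store and one controller. All other records have $r=0$, as does the store, so the controller has $r=\rho_{ab}$ and $(y_1,y_2)=(\kappa_a,\kappa_b)$.

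Since $\sum e=0$, the fields $e$ of the active workers sum to $\kappa_v$ for some $v\in\{a,b\}$. The number of active workers, and their sums of $y_1$ and of $y_2$, all lie in $[0,B)$. Comparing digits in base $B$ shows that there are $m_v$ active workers and that their vectors $y$ sum to $m_vw_{p_v}$. By Lemma 1, each has $y=w_{p_v}$. Its load lies in $[0,M)$ and is congruent to $p_v$ modulo $M$, so it equals $p_v$.

Conversely, suppose $v\in\{a,b\}$ is selected. Make $m_v$ servers of load $p_v$ active, with $y=w_{p_v}$. As $m_v\le W\le U-2$, two other servers can be the controller and the store. Let the controller choose $v$, make the remaining servers passive, and set unspecified fields to zero. Finally, set the store's fields $y_1,y_2,q,\beta$ so that these four fields sum to zero. Their absolute values are at most $UB^3\le H$. ∎

## Appendix B: Proof of Lemma 3

**One system of inequalities.** Inside a bounded box, consider a condition of the form "$\beta=0$ and system $\mathcal E_0$ holds, or $\beta=1$ and system $\mathcal E_1$ holds." Write all inequalities with $\le$. Add $\Gamma\beta$ to the right sides in $\mathcal E_0$ and $\Gamma(1-\beta)$ to those in $\mathcal E_1$, where the integer $\Gamma$ bounds every violation over the box. Together with $0\le\beta\le1$, this expresses the condition on integer points.

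Counting an equation as two inequalities, the conditions in the rows of Table II use $4,12,6,6,6$ inequalities. Merge twice on $\beta$, then on $f$, then on $\sigma$. This adds 8 inequalities, and the box adds 18. The records are therefore the integer solutions of 60 inequalities with integer coefficients.

Let $v_1,\dots,v_{60}$ be their slacks. List first the nine slacks of the box's lower bounds, starting with $v_1=\ell$. Choose a positive integer $H'$ that bounds the sum of the slacks over the box, and put $v_{61}=H'-\sum_{i\le60}v_i$.

The first nine slacks determine the record. Hence $v\in\mathbb Z^{61}_{\ge0}$ comes from a record if and only if $\sum_i v_i=H'$ and 51 integer affine equations $G_j(v)=0$ hold.

**One equation.** Choose an integer $\Gamma_1$ exceeding every $|G_j(v)|$ over nonnegative $v$ with $\sum_i v_i=H'$. For such integer $v$, the sum $G(v)=\sum_j\Gamma_1^jG_j(v)$ vanishes only if all $G_j(v)$ vanish. Otherwise the first nonzero $G_j(v)$ would be divisible by $\Gamma_1$.

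Write $G(v)=\sum_i\gamma_iv_i-\gamma_0$ and let $\gamma^*=\max_{i\ge0}|\gamma_i|$. Put

$$\Gamma_2=\gamma^*(H'+2)+1,\qquad c_i=\Gamma_2+\gamma_i>0,\qquad C=\Gamma_2H'+\gamma_0 .$$

For $v\in\mathbb Z_{\ge0}^{61}$ and $\nu=\sum_i v_i-H'$, we have $c\cdot v-C=\Gamma_2\nu+G(v)$. If $\nu\ne0$, then

$$|G(v)|\le\gamma^*(H'+|\nu|+1)<\Gamma_2|\nu| .$$

Thus $c\cdot v=C$ holds exactly when $v$ comes from a record.

**Sizes and demands.** Map a record to $(v_1,\dots,v_{61},Zv_1)$, with type 62 as the bulk type. Let $\Gamma_3=ZX+1$. The server capacity is $\Gamma_3C$. Type 1 has size $\Gamma_3c_1-Z$, type $i$ has size $\Gamma_3c_i$ for $2\le i\le61$, and the bulk type has size 1. All sizes are positive, and the image of each record fills a server exactly.

The map is affine. Hence the sum of the images of a $\rho$-family is a vector $n(\rho)$ that depends only on $\rho$, and does so affinely. For each edge $\{a,b\}$ a family exists by Lemma 2: give $m_a$ servers load $p_a$ and one more server load $X-m_ap_a\ge0$.

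The demand $n(\rho_{ab})$ has total size $U\Gamma_3C$. Every feasible placement therefore fills all servers and has exactly the demanded totals. Each of its patterns satisfies

$$\Gamma_3(c\cdot v-C)+(v_{62}-Zv_1)=0,\qquad 0\le v_{62}\le ZX,\qquad 0\le v_1\le X .$$

Since $|v_{62}-Zv_1|<\Gamma_3$, both summands vanish. So each pattern is the image of a record. The totals of the first nine types show that these records form a $\rho_{ab}$-family.

**Two chains.** Let $\rho^1$ and $\rho^2$ be the smallest and largest edge codes, and set all $b_i=1$. Chain $s$ lists the types with $n_i(\rho^s)>0$ in nonincreasing order of that value. Its drop factors are the ratios of successive values, so

$$\bar\lambda_i^s=n_i(\rho^s)\big/\max_j n_j(\rho^s).$$

Write an edge code as a convex combination $\rho=\theta_1\rho^1+\theta_2\rho^2$. The rates $\alpha^s=\theta_s\max_j n_j(\rho^s)$ produce exactly the integer demand $n(\rho)$.

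Every number above is obtained by a constant number of arithmetic operations from numbers with $O(\log(ZH))$ bits. ∎

## Appendix C: Proof of Theorem 4

Apply Lemma 3 with $Z=(1+\Delta)UH'$. Present $\Delta$ rounds, each listing every edge once, so that $T=E\Delta$. Put $\Theta=3TZX$.

We have $2^{V/h-1}\le M\le2h\,2^{V/h}$, $M\le U\le2V^2M+2$ and $Y\le(M+2)^M$. These give the stated bounds on $N$ and on the construction time.

**Suppose $\tau\le K$.** For each vertex $v$ of a minimum cover, give $m_v$ separate servers load $p_v$. By (1), this uses at most $X$ load, and it uses at most $KW\le U-2$ servers. Put the remaining load on one more server.

By Lemmas 2 and 3, these same loads are feasible in every slot, so the bulk instances are deployed only once. Even if all other instances are redeployed in every slot, the cost is at most

$$TZX+\Delta ZX+T(1+\Delta)UH'\le\Theta .$$

**Suppose $\tau>K$.** Take any schedule, with loads $\ell_u(t)$. Define

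$$\psi_v(\ell)=\Big[\frac{p_v}{4h}-|\ell-p_v|\Big]^+,\qquad \Psi_v(t)=\sum_u\psi_v(\ell_u(t)).$$

By (1), the functions $\psi_v$ are positive on disjoint intervals. Each is 1-Lipschitz and satisfies $\psi_v(\ell)\le\ell/(4h)$ for $\ell\ge0$. Consequently,

$$\sum_v\Psi_v(t)\le\frac X{4h},\qquad \sum_v|\Psi_v(t)-\Psi_v(t-1)|\le\sum_u|\ell_u(t)-\ell_u(t-1)| . \tag{2}$$

Fix a round with first slot $t_0$. By Lemmas 2 and 3, the vertices selected during the round form a cover, so there are at least $\tau$ of them. When $v$ is selected,

$$\Psi_v\ge m_vp_v/(4h)\ge W/(4h).$$

Its total variation within the round is thus at least $W/(4h)-\Psi_v(t_0)$. Summing over selected vertices and using (2), the total change in loads within the round is at least $(\tau W-X)/(4h)$.

The total load is constant, so half of this change consists of increases. The number of bulk instances deployed in the round is therefore at least

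$$\frac{Z(\tau W-X)}{8h}\ \ge\ \frac{ZW(\tau-K-\frac12)}{8h}\ \ge\ \frac{ZX(\tau-K)}{16hV}.$$

There are $T/E$ rounds and each deployment costs $\Delta$, which gives the claimed bound.

**Small numbers.** For $h=2V^2$, use $W=h$ in place of $2VM$. Then $p_v=W+v$ and $m_v=1$, and (1) still holds. Replace each $w_j$ by $(1,j)$. Lemma 1 is now needed only for $m=1$, where it is immediate. The gap argument is unchanged, the lower bound on $N$ is trivial, and $H$ and $Z$ are polynomial in $V\Delta$. ∎

## Appendix D: Proof of Theorem 5

If an algorithm's ratio is below the gap in Theorem 4, the cost of its schedule distinguishes the two cases. In each part below, the gap exceeds three times the ratio for large $V$. Markov's inequality then also covers randomized algorithms.

**(a)** Take $h=2V^2$ and $\Delta=V^{\lceil6/\delta\rceil}$. The instance has polynomial size in unary. Since $E\le V^2$, the gap is at least $\Delta/(96V^5)\ge\Delta^{1-\delta}V/96$. Ratio $O(\Delta^{1-\delta})$ would therefore decide Vertex Cover.

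For the other parts we use *Gap Vertex Cover*: distinguish $\tau\le K$ from $\tau\ge K+\gamma V$ on graphs with $E=O(V)$. For suitable constants $\gamma,c,a>0$, two standard facts hold.

- Under Gap-ETH, it cannot be solved in time $O(2^{cV})$. This follows from the linear-size reductions of [16].
- Under ETH, it cannot be solved in time $2^{O(V/\log^aV)}$. This follows from sparsification [13], the quasilinear PCP of [17], and [16].

Set $\Delta=V^2$. On these graphs, Theorem 4 has gap $\Omega(V/h)$.

**(b)** Given a polynomial-time algorithm, choose a constant $h$ so large that the construction and the algorithm together take time $O(2^{cV/2})$. The gap is $\Omega(V)$ and $\log N=\Omega(V)$. If $g(N)=\omega(\log N)$, the ratio is $O(1+V^2/g(N))=o(V)$, contradicting Gap-ETH.

For the parameterized claim, choose $h$ in the same way for the factor $N^{O(1)}$. Then take $g=C'V$, with the constant $C'$ so large that the ratio $O(1+V/C')$ is below a third of the gap. The total time is $2^{cV/2+o(V)}$, again a contradiction.

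**(c)** Take $h=\lceil\log^aV\rceil$ and $b=2a+1$. The total time is $2^{O(V/\log^aV)}$. Since $\log_2N\ge V/h-1$, the ratio is $O(V/\log^{a+1}V)=o(V/h)$, contradicting ETH. ∎

## Appendix E: Proofs of Lemma 6 and Theorem 7

**Lemma 6.** By Carathéodory's theorem, $(y,m)=\sum_{j\le Q}\lambda_j\hat x_j$ with $\lambda_j\ge0$ and all $x_j$ in class $c$. For $m=0$ we have $y=0$. For $m=1$, the vector $y$ is an integral convex combination of patterns, and hence a pattern.

For $m\ge2$, we have $\sum_j\lfloor Q\lambda_j\rfloor\ge Qm-Q\ge Q$. Choose integers $0\le a_j\le Q\lambda_j$ with sum $Q$. The vector $x=\sum_ja_jx_j/Q$ is integral because the $x_j$ are congruent modulo $Q$, so it is a pattern. Subtracting $\hat x$ leaves an integral point of $\mathcal K_c$, and we conclude by induction. ∎

**Theorem 7.** Fix an optimal schedule. Let $D_u$ be the deployment cost of server $u$, so that $\|x_u(t)\|\le D_u$ for all $t$. Let $D=\sum_uD_u$, which we may assume positive, and put $\theta=\eta D/d$.

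A *block* is a pair $(t,c)$ of a slot and a class. Server $u$ belongs to it if $x_u(t)$ has class $c$. There are $d/Q$ blocks. We treat three sets of servers separately, preserving the number of servers and all per-slot totals within each set.

*Heavy servers: $D_u>\theta$.* There are at most $d/\eta$ of these. Each becomes a group of size one.

*Light servers: $D_u\le\theta/T$.* With all sums restricted to light servers, minimize $\sum_u\lambda_uD_u$ over $\lambda\ge0$, subject to

$$\sum_{u\in(t,c)}\lambda_u\hat x_u(t)=\sum_{u\in(t,c)}\hat x_u(t)\quad\text{for every block }(t,c).$$

The all-ones vector is feasible, and there are $d$ equations. A basic optimum thus has at most $d$ nonzero entries and value at most $\sum_uD_u$. The equations also force $\sum_u\lambda_u$ to equal the number of light servers.

Round each $\lambda_u$ down to $m_u\in\mathcal M$. Then $\lambda_u-m_u\le1+\eta\lambda_u/T$. Create a group of $m_u$ servers that follow $x_u(\cdot)$.

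In each block, $\sum_{u\in(t,c)}(\lambda_u-m_u)\hat x_u(t)$ is an integral point of $\mathcal K_c$. By Lemma 6, the remaining light servers can hold exactly the remaining instances. They form the pool, and

$$\|y(t)\|\le\sum_u(\lambda_u-m_u)D_u\le\frac{d\theta}T+\frac{\eta D}T=\frac{2\eta D}T .$$

The light servers therefore add at most $2\eta D$ to the charged cost.

*Medium servers: all others.* There are at most $Td/\eta$ of these. In each block, consider the vectors $\hat x_u(t)$ of its medium servers, and choose among them a basis of their span with maximum volume. Call the chosen servers the *anchors* of the block. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis.

There are at most $d$ anchors in all, and each becomes a group of size one. Let $\mathcal F$ be the set of medium servers that anchor no block. If $\mathcal F$ is empty, nothing more is needed.

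For $u\in\mathcal F$, form a vector $a_u$ with entries in $[-1,1]$. For each block, it lists the basis coefficients of $\hat x_u(t)$, or zeros if $u$ is outside the block. Its last entry is $D_u/\theta$. Let $z_u$ consist of $\lfloor|\mathcal F|a_u\rfloor$ followed by the 0/1 indicators of the blocks containing $u$. These integer vectors have dimension at most $2d+1$ and entries of absolute value at most $|\mathcal F|$.

Eisenbrand and Shmonin [10] prove that a nonnegative integer combination of vectors in $\{-P,\dots,P\}^{d'}$ can be rewritten as such a combination of at most $2d'\log_2(4d'P)$ of those vectors. Hence there are integers $m_u\ge0$, only $O(T\log(2T))$ of them nonzero, with

$$\sum_{u\in\mathcal F}m_uz_u=\sum_{u\in\mathcal F}z_u .$$

The indicator coordinates show that the number of servers in each block is preserved. In particular $\sum_u m_u=|\mathcal F|$, so each $m_u\in\mathcal M$. After dividing the other coordinates by $|\mathcal F|$, the total rounding error on each side lies in $[0,1)$. Therefore every entry of

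$$\varepsilon=\sum_{u\in\mathcal F}(m_u-1)a_u$$

lies in $(-1,1)$.

Replace the servers of $\mathcal F$ by groups of $m_u$ servers that follow $x_u(\cdot)$. By the last entry of $\varepsilon$, this adds at most $\theta\le\eta D$ to the deployment cost.

To restore the totals in block $(t,c)$, its anchors $j$ must together supply

$$\sum_j\hat x_j(t)-\sum_{u\in\mathcal F\cap(t,c)}(m_u-1)\hat x_u(t)=\sum_j(1-\varepsilon_{t,c,j})\,\hat x_j(t).$$

The left side is integral, and its last entry is the number of these anchors. The right side lies in $\mathcal K_c$. Lemma 6 therefore gives new patterns $x_j'(t)$ for these anchors, with $\sum_j\|x'_j(t)\|\le2Q\theta$.

Changing one pattern from $x$ to $x'$ raises a server's deployment cost by at most $\|x'-x\|$. Indeed, entering the slot costs at most $\|[x'-x]^+\|$ more, and leaving it costs at most $\|[x-x']^+\|$ more. Each block thus adds at most $3Q\theta$, for a total of $3d\theta=3\eta D$.

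All per-slot totals are preserved, so the schedule is feasible and its operational cost is unchanged. The total increase is at most $6\eta D\le6\eta\,\mathrm{OPT}$, and there are $O(T\log(2T))$ groups. ∎

## Appendix F: Proofs of Theorems 8 and 9

**Theorem 8.** Let $D$ be the deployment cost of an optimal schedule. Every type must reach its peak demand, so $D\ge A$. Packing exactly $n(t)$ in each slot minimizes operational cost and has deployment cost at most $TA$, so $D\le TA$.

In the schedule of Theorem 7, the per-slot totals are those of the optimum. Hence $\varphi_im_jx_{ji}(t)\le D\le L\zeta$, and the groups match some sketch in every slot. Summing the pool's vectors $\hat x$ by class gives a feasible solution of the corresponding program. Conversely, Lemma 6 turns any solution of $\mathrm{IP}(t,\pi)$ into a feasible placement.

For placements matching consecutive sketches, the groups' deployment cost differs from the arc weight by at most $kI\zeta=\eta A/T$. The lightest path therefore has weight at most $(1+6\eta)\mathrm{OPT}+\eta A$. Its schedule costs at most $\eta A$ more than that weight. Since $A\le\mathrm{OPT}$, the ratio is at most $1+8\eta$.

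For the running time, the patterns of class $c$ are the vectors $c+Qz$, where $z$ ranges over the integer points of a rational polytope in $\mathbb R^I$. In fixed dimension, the vertices and an inequality description of the integer hull can be computed in polynomial time [18]. This describes $\mathcal K_c$, and makes the proof of Lemma 6 a polynomial-time procedure for $m\le U$.

Each program has $O(k)$ integer variables. An integer program with $p$ variables can be solved in time $p^{O(p)}$ times a polynomial in its length [19]. The number of sketches is $2^{O(k\log(2k))}$.

Finally, $|\mathcal M|=O(T^2(1+\ln U))$. The inequality $x^k\le k!\,e^x$ gives $(1+\ln U)^k\le k!\,eU$, so $|\mathcal M|^k\le2^{O(k\log(2k))}U$. The total time is $2^{O(k\log(2k))}N^{O(1)}$, with $k=O(T\log(2T))$. ∎

**Theorem 9.** Let $O_t$ be the operational cost of an optimal schedule in slot $t$. Restarting that schedule from empty servers in slot $t$ adds at most $\Delta O_t$. Each slot $t\ge2$ starts a window with probability $1/g$. The expected sum of the window optima is therefore at most

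$$\mathrm{OPT}+\frac\Delta g\sum_tO_t\le\Big(1+\frac\Delta g\Big)\mathrm{OPT}.$$

By Theorem 8, each window is solved within a factor $1+\eta$ and within the stated time. Concatenating the windows costs no more than starting each from empty servers. An offline algorithm can try all $g$ offsets and keep the best. For $g=\lceil\log N/(\log\log N)^2\rceil$, we have $g\log^2(2g)=O(\log N)$, so the running time is polynomial. ∎
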